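# Identification of *DFA*: no merging order avoids quadratic samples

Claude

*Autonomous unpublished manuscript*

## Abstract.

De la Higuera, Oncina and Vidal described a family of state merging algorithms that differ only in the order in which merges are tried. They showed that every data-independent order identifies an $n$-state *DFA* over $k$ letters from $O(kn^2)$ strings of total length $O(kn^3)$. We prove that no order in this family improves the worst-case exponents of $n$. Some automata over two letters require $\Omega(n^2)$ strings of total length $\Omega(n^3)$, even if the sample and the order are chosen together by someone who knows the target. The factor $k$ can be improved: a simple data-independent order meets the lower bound whenever $2\le k\le\sqrt n$. For all $k\ge2$, the optimal worst-case number of strings is $\Theta(n^2+kn\log n)$ over all orders, and $\Theta(n^2+kn^{3/2})$ over breadth-first data-independent orders.

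**Keywords:** *DFA*, state merging, characteristic sets, lower bounds.

## Introduction

Gold [G78] proved that deterministic finite automata (*DFA*) admit characteristic sets of polynomial size. The best-known algorithms with this property, such as *RPNI* [OG92], grow an automaton from its initial state. They try to send a missing transition to an existing state, and they create a new state only when the data refute every such attempt.

De la Higuera, Oncina and Vidal [HOV96] made the order of the attempts a parameter $\phi$ of a single algorithm, *DFAinfer*$(\phi)$. When $\phi$ ignores the data, they obtain characteristic sets of $O(kn^2)$ strings of length $O(n)$. When $\phi$ reads the data, exponential sets may be needed, but they expected such orders to do better in practice. The Blue-Fringe algorithm [LPP98], whose runs are runs of *DFAinfer*, confirmed this expectation. It was later shown to have polynomial characteristic sets [GVLR10], and a sufficient condition for other data-driven orders is given in [GLV12]. To our knowledge $O(kn^2)$ has remained the best general bound for the family, and no lower bound covering all its members went beyond the $\Omega(kn\log n)$ given by counting.

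Larger lower bounds are known for other tasks: testing an automaton against all rivals of the same size [V73], and learning by queries [BDGW94, KGV23]. They rely on uncertainty about the automaton at hand. They say nothing about an order that happens to guess well.

In this paper we ask how much data the best order needs. Our main result (Theorem 1) is a family of binary languages for which a sample with $o(n^2)$ strings, or of total length $o(n^3)$, makes **every** order fail. The sample need not be characteristic, and the order may depend on the target. Thus no scoring rule, look-ahead or search among orders can help.

We then study the alphabet (Theorems 2 to 4). The table gives the optimal worst-case number of strings in a characteristic set, for $k\ge2$ and large $n$.

| Orders allowed | Number of strings |
|---|---|
| all | $\Theta(n^2+kn\log n)$ |
| data-independent, when $k\le\sqrt n$ | $\Theta(n^2)$ |
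| breadth-first and data-independent | $\Theta(n^2+kn^{3/2})$ |

## 1) Definitions

The alphabet $\Sigma$ is ordered and has $k$ letters. The empty string is $\lambda$. Strings are compared by length, then lexicographically. Automata are deterministic and may be incomplete. The initial state is $q_0$, and $q\cdot w$ is the state reached from $q$ by reading $w$.

The *size* of a regular language $L$ is the number of states of its minimal complete automaton $M$. The *residual* $R(q)$ is the set of strings accepted from $q$. A state is *live* if its residual is non-empty, and is the *sink* otherwise. A *sample* of $L$ consists of finite sets $S_+\subseteq L$ and $S_-\subseteq\Sigma^*\setminus L$.

Let $u$ be the longest prefix of $z=us$ that can be read from $q_0$ in an automaton $A$. The *position* of $z$ in $A$ is the pair $(q_0\cdot u,\,s)$. The automaton is *inconsistent* with the sample if a positive and a negative string have the same position. This is the usual failure of merging and folding. Two strings with the same position still have equal positions after states and transitions are added, so inconsistency persists.

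The algorithm of [HOV96] can be stated as follows.

**Algorithm *DFAinfer*$(\phi)$.** Start with the state $q_0$ and no transitions. While some string of the sample cannot be read to its end:

1. Obtain from $\phi$ an undefined pair $e=(p,x)$, where $p$ is a state and $x$ a letter, and a state $q$ not yet tested for $e$.
2. Test the automaton $A[e\to q]$, obtained from the current automaton $A$ by setting $p\cdot x=q$. If it is consistent, keep it.
3. Otherwise the test *fails*. If every existing state has now failed for $e$, create a new state and send $e$ to it.

The final states are those reached by positive strings.

Any rule $\phi$ that returns such an $e$ and $q$ is *admissible*. It is *data-independent* if its choice depends only on the previous tests and their outcomes. It is *breadth-first* if $p$ is always the oldest state with an undefined transition, and $x$ is the least letter undefined at $p$. A breadth-first function still chooses the order of the candidates $q$.

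A sample is *characteristic* for $L$ and $\phi$ if the output recognizes $L$ on every sample of $L$ that contains it. Our main lower bound uses a much weaker requirement.

**Definition 1** A run on a sample of $L$ *reaches* $L$ if its output can be made to recognize $L$ by choosing the final states freely and sending the missing transitions to existing states or to a rejecting sink.

**Lemma 1** In a run that reaches $L$, the current automaton is always a subautomaton of $M$, up to renaming. A test succeeds exactly when it proposes a transition of $M$, and every live state of $M$ appears. When a state is about to be created at $e$, the automaton $A[e\to q]$ is inconsistent for every state $q$ of $A$.

**Proof**

The last claim holds because inconsistency persists.

Give each state its residual in the completed output. Every transition of the run respects residuals, that is, $R(p\cdot x)=x^{-1}R(p)$. Any automaton with this property and with $R(q_0)=L$ is consistent, since a string with position $(p,s)$ belongs to $L$ exactly when $s\in R(p)$. So a test that respects residuals never fails, and no state is created with the residual of an older one. This embeds the run in $M$. Finally, every non-empty residual of $L$ must occur in the completed output, and the added sink has none of them. •

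The check spelled out in [HOV96] looks only for oppositely labelled strings $uxw$ and $u'w$, where $u$ leads to $p$ and $u'$ to $q$. Our results hold for this version too. The lower bounds only use that a failed test is inconsistent, and the upper bounds supply pairs of exactly this form.

## 2) A lower bound for every order

Creating $n$ states takes $\binom n2$ failed tests. This does not by itself bound the sample, because one string can take part in many failures.

**Example 1**

Let $L=(a^n)^*$, and take the $n+1$ strings $\lambda,a,\dots,a^n$. For $0\le i<j<n$, sending the $j$-th transition of the cycle to the state reached by $a^i$ gives $a^n$ and $a^{n-j+i}$ the same position. All $\binom n2$ tests fail as required.

A well-chosen order can share strings in this way on a large scale, since each transition already built pools the evidence. We need an automaton that limits such sharing, whichever part of it is built first.

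**Theorem 1**

There is a constant $c>0$ such that, for every sufficiently large $n$, some language $L_n\subseteq\{a,b\}^*$ of size at most $n$ has the following property. Over any alphabet containing $a$ and $b$, if *DFAinfer*$(\phi)$ reaches $L_n$ on a sample $\langle S_+,S_-\rangle$ for some admissible $\phi$, then $S_-$ contains at least $cn^2$ strings of length at least $cn$.

The automaton has a *core*, to which we attach *probes*, each accepting a single string. The core is an expander, so many of its transitions are missing while the probes are being created. Its transitions are labelled so that a string can be a cycle at only a bounded number of states. Without this labelling, one negative string could separate a probe from a large part of the core.

### The automaton

Let $r\ge5$ be prime, and let $G=SL_2(\mathbb F_r)$. Its order $m=r(r^2-1)$ is a multiple of 4, and it is generated by

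$$g_a=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad g_b=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

For $w\in\{a,b\}^*$, let $g_w$ be the corresponding product. We use the following consequence of Selberg's eigenvalue theorem (see [L94, §4.4] or [BG08]).

**Expansion theorem** There is an $\eta>0$, independent of $r$, such that for every $X\subseteq G$ with $|X|\le m/2$, at least $\eta|X|$ pairs $(v,x)\in X\times\{a,b\}$ satisfy $vg_x\notin X$.

This is usually stated for the undirected Cayley graph. The two forms are equivalent, because a permutation moves as many elements out of $X$ as into it.

**Lemma 2** Let $\ell=\lfloor\log_2r\rfloor$. There is a map $\chi:G\to\{aa,ba\}^{20}$ such that, for all $v\ne v'$ in $G$ and all $w\in\{a,b\}^{\ell-1}$, some prefix $y$ of $w$ satisfies $\chi(vg_y)\ne\chi(v'g_y)$.

**Proof**

Suppose $1\le|z|<\ell$. Computed over the integers, $g_z$ has entries between $0$ and $2^{|z|}<r$, and one of its off-diagonal entries is positive. So $g_z$ is not the identity of $G$. Hence, as $y$ ranges over the $\ell$ prefixes of $w$, the elements $vg_y$ are distinct, and so are the elements $v'g_y$.

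The $\ell$ pairs $\{vg_y,v'g_y\}$ therefore form a loopless multigraph of maximum degree at most 2. A component with $j\ge1$ edges has a spanning tree with at least $\max(1,j-1)\ge j/2$ edges.

Choose the values of $\chi$ independently and uniformly. The probability that $\chi$ agrees on all $\ell$ pairs is at most $(2^{-20})^{\ell/2}=2^{-10\ell}$. There are fewer than $r^62^{\ell-1}<2^{7\ell+5}$ triples $(v,v',w)$. Since $\ell\ge2$, we have $7\ell+5<10\ell$, so some $\chi$ works for all triples. •

Fix such a $\chi$ and a bijection $i:G\to\{1,\dots,m\}$. Put

$$c_v=aa\,\chi(v),\qquad h_v=ab\,a^{m+i(v)}.$$

Thus $|c_v|=42$. The automaton $M$ has three parts.

- **The core** has states $(v,j)$ for $v\in G$ and $0\le j\le42$. We call $j$ the *phase*. The path $(v,0),(v,1),\dots,(v,42)$ is labelled $c_v$, and $(v,42)\cdot x=(vg_x,0)$ for $x\in\{a,b\}$.
- **The tail** has states $f_0,\dots,f_{2m}$, with $f_j\cdot a=f_{j-1}$ for $j\ge1$.
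- **The probes** $t_v$ and auxiliary states $t'_v$ join the two: $(v,1)\cdot b=t_v$, $\;t_v\cdot a=t'_v$ and $t'_v\cdot b=f_{m+i(v)}$.

All other transitions go to the sink. The initial state is $(1_G,0)$, and the only final state is $f_0$. Note that $R(t_v)=\{h_v\}$, and that a path which leaves the core never returns to it.

**Lemma 3** The automaton $M$ has the following properties.

1. For a live state $s$ and a string $w$, at most one state $q$ satisfies $q\cdot w=s$.
2. A core state whose $b$-transition leads to a live state is not initial. It has exactly one incoming transition, which is labelled $a$ and comes from another core state.
3. For a probe $t$ and a string $w$, there are at most 43 core states from which some prefix of $w$ leads to $t$.
4. For $w\ne\lambda$, at most 43 core states $q$ satisfy $q\cdot w=q$.

**Proof**

(1) Each live state has at most one incoming transition with a given letter.

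(2) The phase of such a state is not 0, so it has a single incoming transition. This transition carries the first letter of $c_v$, its last letter, or a letter followed by $b$. In each case the letter is $a$.

(3) Inside the core, each letter increases the phase by 1 modulo 43. A path reaches a probe only through the first $b$ that it reads at phase 1. So $w$ and the starting phase determine the prefix, and by (1) the prefix determines the starting state.

(4) Suppose that $w$ fixes two distinct states of the same phase, and read a large power of $w$ from both. The two paths stay in the core and have equal phases. By (1) they never meet. At some moment they are at $(v,0)$ and $(v',0)$ with $v\ne v'$. From there they read the same strings between phases 0 and 42, and the same letters at phase 42. Hence $\chi(vg_y)=\chi(v'g_y)$ for all prefixes $y$ of an arbitrarily long string. This contradicts Lemma 2. •

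All states of $M$ are reachable, and all but the sink are live. By (1) their residuals are pairwise disjoint. So $M$ is minimal, and its language $L$ has size $47m+2$.

### The cost of a probe

Fix a run that reaches $L$. By Lemma 1 it creates every probe. Let $A_v$ be the current automaton just before $t_v$ is created. The creation takes place at $e_v=((v,1),b)$, the only transition of $M$ entering $t_v$.

A *frontier transition* of $A_v$ is a transition of $M$ from a core state of $A_v$ to a live state outside $A_v$. A core state $q$ of $A_v$ is *exposed* if one of the following holds:

- $(q,a)$ is a frontier transition;
- $q\cdot a$ is defined in $A_v$, and $(q\cdot a,b)$ is a frontier transition other than $e_v$.

**Lemma 4** If $A_v$ contains between $m/4$ and $m/2$ probes, it has at least $\eta m/8-1$ exposed states.

**Proof**

Let $X$ be the set of elements whose probe is in $A_v$. There are at least $\eta m/4$ pairs $(v',x)$ with $v'\in X$ and $v''=v'g_x\notin X$. For each of them, the path

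$$(v',1)\to\dots\to(v',42)\to(v'',0)\to(v'',1)\to t_{v''}$$

starts inside $A_v$ and ends outside it, so it contains a frontier transition. No transition lies on more than two of these paths. There are thus at least $\eta m/8-1$ frontier transitions other than $e_v$.

If such a transition is labelled $a$, its source is exposed. If it is labelled $b$, its source has a single incoming transition $(q,a)$, by Lemma 3(2). This transition belongs to $A_v$, because the source is reachable in $A_v$ and is not initial. So $q$ is exposed. The two ways of being exposed exclude each other, so distinct frontier transitions give distinct states. •

**Lemma 5** Let $q$ be exposed in $A_v$. Then $S_-$ contains a string $z$ of length greater than $m$ that has one of the following forms, all paths being taken in $M$:

- (i) $z=uh_v$, where $q_0\cdot u=q$;
- (ii) $z=uw$, where $q_0\cdot u=t_v$ and $w\in R(q)$;
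- (iii) $z=uw$, where $q_0\cdot u=t_v$ and some prefix of $w$ leads from $q$ to $t_v$;
- (iv) $z=uyh_v$, where $q_0\cdot u=t_v$, $\;y\ne\lambda$ and $q\cdot y=q$.

**Proof**

By Lemma 1, some $z_+\in S_+$ and $z\in S_-$ have the same position in $A'=A_v[e_v\to q]$. Every transition of $A'$ other than $e_v$ is a transition of $M$. In particular, if the reading of $z$ in $A'$ uses $e_v$ at least twice, its first two uses show that $z$ has form (iii).

*Case 1: the reading of $z_+$ does not use $e_v$.* The common position $(p,s)$ then satisfies $s\in R(p)$. As $z\notin L$, the reading of $z$ must use $e_v$. The suffix of $z$ after the last use belongs to $R(q)$. Every string of $R(q)$ ends with some $h_{v'}$, so $|z|>m$. One use of $e_v$ gives (ii), and more give (iii).

*Case 2: the reading of $z_+$ uses $e_v$.* The suffix after the first use lies in $R(t_v)$, so it is $h_v$. This suffix is read from $q$ in $A'$ and begins with $ab$. Since $q$ is exposed, the common position is

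$$(q,\;h_v)\qquad\text{or}\qquad(q\cdot a,\;ba^{m+i(v)}).$$

In the second situation, Lemma 3(2) shows that $q\cdot a$ is neither $q_0$ nor $q$, and that it can be entered in $A'$ only by $(q,a)$. In both situations, therefore, $z=u'h_v$ for some $u'$ leading to $q$ in $A'$. Hence $|z|>m$, and all uses of $e_v$ by $z$ occur within $u'$.

If there is no use, we have (i). If there are two or more, we have (iii). If there is exactly one, then $u'=uy$ with $q_0\cdot u=t_v$ and $q\cdot y=q$ in $M$. Since $uh_v\in L$ and $z\notin L$, the string $y$ is not empty, and we have (iv). •

**Proof of Theorem 1**

At least $m/4$ probes are created at a moment covered by Lemma 4. So there are at least $(m/4)(\eta m/8-1)$ pairs $(v,q)$ with $q$ exposed in $A_v$. Charge each pair to a string $z$ given by Lemma 5. We bound the number of pairs charged to a fixed $z$.

In form (i), the final block of $a$'s in $z$ determines $v$, hence $u$, hence $q$. This accounts for at most one pair.

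In the other forms, the path of $z$ in $M$ visits $t_v$. A path visits at most one probe, and only once, so $z$ determines $v$ and $u$. By Lemma 3, at most one state $q$ fits (ii), at most 43 fit (iii), and at most 43 fit (iv).

Each string is thus charged at most 88 times, and $S_-$ contains at least

$$\frac1{88}\cdot\frac m4\left(\frac{\eta m}8-1\right)$$

strings of length greater than $m$. Given a large $n$, take the largest prime $r$ with $47m+2\le n$. By Bertrand's postulate $m=\Omega(n)$, and the theorem follows. •

The proof does not use the stopping rule. It therefore also covers *RPNI*, which only builds transitions used by positive strings. A beam search or a backtracking search among orders is covered as well, since each of its branches is a run.

By contrast, the live part of $M$ is already a quotient of the prefix tree of a structurally complete sample, and $O(n)$ strings suffice for such a sample [DMV94]. So the target can lie in the search lattice long before any order can reach it.

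## 3) A data-independent order that meets the bound

Let $\phi_{\rm in}$ be the breadth-first function that tries the candidates by decreasing in-degree in the current automaton, with ties going to the older state. It is data-independent and computable in polynomial time.

For its analysis we need a result of Kushilevitz, Linial, Rabinovich and Saks. Given a set $X$ of distinct binary vectors and $t\in X$, let $\tau(t,X)$ be the least number of coordinates that distinguish $t$ from all other members of $X$.

**Witness set theorem [KLRS96]** There is an absolute constant $C$ such that $\sum_{t\in X}\tau(t,X)\le C|X|^{3/2}$.

**Theorem 2**

Every language of size $n\ge2$ has a characteristic sample for $\phi_{\rm in}$ with $n^2+O(kn^{3/2})$ strings, each of length less than $2n$.

**Proof**

For each pair of states of $M$, take the least string accepted from exactly one of them. Let $W$ be the set of these strings. It contains $\lambda$, and by the classical bound on separating strings its members have length at most $n-2$. Taken in increasing order, each member strictly refines the partition of the states defined by the earlier ones. Hence $|W|\le n-1$. We identify each state with its vector of answers on $W$.

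Consider the *ideal run*, in which exactly the transitions of $M$ pass the test, and which continues until $M$ is complete. Let $u_q$ be the label of the path to $q$ formed by the transitions that created states. These strings are the same for all breadth-first functions. Put

$$T=\{u_qw: q\text{ a state},\ w\in W\}\ \cup\ \{u_qx: q\text{ a state},\ x\in\Sigma\},$$

so that $|T|\le n^2+kn$.

If $(p,x)$ creates $t$, then $u_px=u_t$, and $T$ refutes every older candidate.

Suppose instead that $(p,x)$ leads to an existing state $t$. Choose a smallest set $Y_{p,x}\subseteq W$ that distinguishes $t$ from the candidates tried before it. Add to $T$ the strings $u_pxy$ for $y\in Y_{p,x}$. Each earlier candidate $q$ is then refuted by a pair $u_pxy$, $u_qy$.

On any sample of $L$ containing all these strings, induction on the tests shows that the run follows the ideal run. The strings $u_qx$ prevent it from stopping early, and the strings $u_q$ fix the final states. So these strings, labelled by $L$, form a characteristic sample. Each has length less than $2n$.

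It remains to count the added strings. Let $X_j$ be the set of states with in-degree at least $j$ in $M$. Suppose that $t$ has current in-degree $j$ when $(p,x)$ is treated. Then $t$ and all candidates tried before it belong to $X_j$, so $|Y_{p,x}|\le\tau(t,X_j)$. The in-degree of $t$ then increases, so each pair $(t,j)$ arises at most once. Therefore

$$\sum_{p,x}|Y_{p,x}|\ \le\ \sum_{j\ge0}C|X_j|^{3/2}\ \le\ C\sqrt n\sum_{j\ge0}|X_j|\ =\ C\sqrt n\,(n+kn).\quad\bullet$$

**Corollary 1** For large $n$ and $2\le k\le\sqrt n$, the smallest characteristic samples for $\phi_{\rm in}$ have, in the worst case, $\Theta(n^2)$ strings and total length $\Theta(n^3)$. No admissible function improves either worst-case quantity by more than a constant factor.

## 4) Large alphabets

On larger alphabets it becomes useful to read the data. The next function combines a discrimination tree [KV94] with Hopcroft's idea of paying only for the smaller half [H71].

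The function $\phi_{\rm split}$ is breadth-first, and lists a set $Z$ of candidates recursively. It finds the least $w$ such that $u_qw\in S_+$ and $u_{q'}w\in S_-$ for some $q,q'\in Z$, where $u_q$ labels the path that created $q$. It splits $Z$ into $\{q:u_qw\in S_+\}$ and the rest, and lists the larger part first, or the positive part in case of a tie. If there is no such $w$, it lists $Z$ by age. This takes polynomial time.

**Theorem 3**

Every language of size $n\ge2$ has a characteristic sample for $\phi_{\rm split}$ with at most $n^2+kn(1+\log_2n)$ strings, each of length less than $2n$.

**Proof**

Take $W$ and $T$ as in Theorem 2. Suppose that the sample contains $T$ and that all decisions so far were correct. The least string that separates two states of $Z$ in $M$ belongs to $W$. So $\phi_{\rm split}$ finds this string and splits $Z$ according to the true answers. The list of candidates is therefore the same for all samples of $L$ containing $T$, and the construction of Theorem 2 applies.

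For a transition leading to an existing state $t$, collect the strings used at the splits where $t$ falls in the second part. They distinguish $t$ from all earlier candidates. Each such split at least halves the set containing $t$, so $|Y_{p,x}|\le\log_2n$. •

A breadth-first function cannot obtain this saving without the data. The proof uses points and lines, the standard example for the tightness of the witness set theorem [KLRS96]. We decide which states are the points only after the order has committed itself.

**Theorem 4**

Let $n$ be sufficiently large and $k\ge\sqrt n$. For every breadth-first data-independent $\phi$, there is a finite language of size at most $n$ that *DFAinfer*$(\phi)$ reaches only on samples with $\Omega(kn^{3/2})$ strings.

**Proof**

Take a prime $r$ with $\sqrt n/6\le r\le\sqrt n/3$. Let the letters be $x_1<\dots<x_k$, and identify the first $r$ of them with $\mathbb F_r$. A point of $\mathbb F_r^2$ is then a string of length 2.

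The strings $\lambda$, $x_i$ and $x_ix_j$, for $i\le3r$ and $j\le r$, lead to distinct states. All other transitions from the states of depth 0 and 1 go to the sink. The $r^2$ states $q_0\cdot x_ix_j$ with $i\le r$ are *sources*, and the other $2r^2$ are *destinations*.

Every transition from a source goes to a destination. The $x_1$-transitions of the sources go to fixed, pairwise distinct destinations. The other $(k-1)r^2$ are *free*. The residuals of the destinations are the $r^2$ singletons and the $r^2$ non-vertical lines of $\mathbb F_r^2$, in an arrangement to be chosen. Realizing them takes $r+1$ further states, the *last states*.

Whatever the choices, all these states have distinct residuals, and their number is $3r^2+4r+3\le n$. A correct breadth-first run creates all destinations before it treats any source, and treats all sources before any destination.

Simulate $\phi$ until the sources have been treated, answering correctly for the fixed transitions. For each free transition, let the tests fail until $\phi$ proposes the last untested destination, and send the transition there. This simulation does not involve the arrangement. Now assign the singletons to the $r^2$ destinations that received the most free transitions. At least $(k-1)r^2/2$ free transitions lead to singletons. Let $L$ be the resulting language.

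By Lemma 1 and data-independence, any run that reaches $L$ follows the simulation. It does so to the end, since it must create the last states. Consider a free transition $e=(p,x)$ leading to a singleton $\{z\}$. Each of the $r$ non-vertical lines $\Lambda$ through $z$ was tested for $e$ and failed.

Let $M'$ be $M$ with $e$ redirected to the state with residual $\Lambda$. The tested automaton is a subautomaton of $M'$, so $M'$ classifies alike any two strings with the same position. Thus $M'$ misclassifies a string of the sample. This string belongs to $u_px(\Lambda\setminus\{z\})$, where $u_p$ is the only string leading to $p$.

These sets are pairwise disjoint as $e$ and $\Lambda$ vary. The sample therefore has at least $(k-1)r^3/2$ strings. •

**Corollary 2** Let $k\ge2$ and let $n$ be sufficiently large. The least worst-case number of strings in a characteristic sample, for languages of size at most $n$, is $\Theta(n^2+kn\log n)$ over all admissible functions. It is $\Theta(n^2+kn^{3/2})$ over breadth-first data-independent functions.

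**Proof**

Theorems 1 to 4 give everything except the term $kn\log n$ of the first lower bound. This term comes from a standard counting argument (compare [IT97] and [KSZ19]), which we recall.

Put $h=\lfloor n/2\rfloor$, $d=\lfloor\log_2h\rfloor$ and $D=\{a^ixa^j: 0\le i<h,\ x\in\Sigma\setminus\{a\},\ 0\le j<d\}$. Every subset of $D$ has size at most $h+2^d\le n$. Fix a characteristic sample for each subset. If two subsets differ only in $z$, then $z$ occurs in one of their two samples, since otherwise the union would be a sample of both languages. Averaging over the subsets gives a sample with at least $|D|/2=\Omega(kn\log n)$ strings. •

## 5) Conclusions

Over a fixed alphabet with at least two letters, the worst-case bounds of [HOV96] for data-independent orders cannot be improved by more than a constant factor, whatever the order. The obstacle is the rule that a new state must first be separated from all the older ones. A learner that is to need $o(n^2)$ strings for all *DFA* has to leave this framework.

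Among breadth-first algorithms, reading the data lowers the worst-case number of strings by an unbounded factor exactly when $k/\sqrt n$ is unbounded as $n$ grows. We do not know whether a data-independent function that is not breadth-first can beat $kn^{3/2}$ in that range. Our proof of Theorem 1 also uses cycles, and leaves open the exponent for finite languages over two letters.
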